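# Non-asymptotic sufficiency of the spacings for sparse mixtures with unknown means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sample of size $n$ from a location mixture of a known density $\phi$, in which each observation is shifted away from an unknown mean with probability at most $\varepsilon$. The spacings of the order statistics do not depend on this mean, and we ask how much information they lose. We construct from the spacings a random sample whose law is within total variation distance $Cu\log(1/u)$ of the law of the sample centered at the true mean, where $u=\sqrt n\,\varepsilon\in[n^{-1/2},1/2]$. The constant is universal and the only assumption is that $\phi$ is unimodal. This rate is optimal over unimodal densities, and the exact order in the Gaussian case is $u\sqrt{\log(1/u)}$. Hence, throughout the sparse regime, every test that uses the mean can be replaced by a test that does not, with the same level and the same asymptotic power. Symmetry cannot replace unimodality: for an explicit even bounded density, sparse mixtures that are detected with probability tending to one when the mean is known become undetectable when it is not.

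## 1. Introduction

Let $\phi$ be a known density on $\mathbb R$. For $\varepsilon\in\,]0,1[$, set
$$
\mathcal F[\varepsilon]=\{(1-\varepsilon)\phi+\varepsilon\,\phi*G;\ G\text{ a probability measure on }\mathbb R\}.
$$
This set increases with $\varepsilon$. It contains $\phi$ and all the two-component mixtures $(1-\varepsilon')\phi+\varepsilon'\phi(\cdot-\tau)$ with $\varepsilon'\le\varepsilon$. We observe an i.i.d. sample $X=(X_1,\dots,X_n)$ with density $f(\cdot-\mu)$, where $f\in\mathcal F[\varepsilon]$. We call $\mu$ the mean, although no moment is assumed. The detection problem is to decide whether $f=\phi$.

When $\mu$ is known, the *sparse regime* $\varepsilon\ll n^{-1/2}$ is well understood. Ingster [10] found the Gaussian detection boundary, and Donoho and Jin [7] showed that the Higher Criticism attains it adaptively. Cai and Wu [4] treated general null distributions, Arias-Castro and Ying [1] showed that scan tests outperform the Higher Criticism under polynomial tails, and Ditzhaus and Janssen [6] studied the limiting power on the boundary itself.

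Laurent, Marteau and Maugis-Rabusseau [12] considered an unknown mean, that is, the null hypothesis $\mathcal F_0=\{\phi(\cdot-\mu);\ \mu\in\mathbb R\}$, for an even $\phi$. Their test uses the spacings $X_{(n-k+1)}-X_{(k)}$. They proved that ignorance of $\mu$ moves the Gaussian boundary in the dense regime. In the sparse regime, two separate computations gave them the known-mean boundaries for the Gaussian and Laplace densities.

Later comparisons of this kind also concern a particular criterion. For Gaussian noise with a common random shift, Kotekal and Gao [11] recovered the usual separation rate, up to constants, when fewer than $\sqrt n$ coordinates carry a signal. Roquain and Verzelen [16] determined when the Benjamini–Hochberg procedure can be mimicked with an estimated null distribution; for this procedure, much denser signals can be tolerated.

We ask whether, in the sparse regime, *the spacings lose any information at all*. Call *recentering* a randomized, translation equivariant statistic $\hat\mu$. The law of $X-\hat\mu=(X_1-\hat\mu,\dots,X_n-\hat\mu)$ does not depend on $\mu$, and we define
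$$
\Delta_n(\phi,\varepsilon)=\inf_{\hat\mu}\ \sup_{f\in\mathcal F[\varepsilon]}\big\|\mathcal L_f(X-\hat\mu)-f^{\otimes n}\big\|,
$$
where $\|P-P'\|=\sup_A|P(A)-P'(A)|$. If $\Delta_n$ is small, every procedure designed for a known mean behaves on $X-\hat\mu$ as it would on $X-\mu$. Our main result is that
$$
\sup_{\phi\text{ unimodal}}\Delta_n(\phi,\varepsilon)\asymp u\log(1/u),\qquad u=\sqrt n\,\varepsilon, \tag{1.1}
$$
for $n^{-1/2}\le u\le c$, with universal constants. The density may be asymmetric, discontinuous, unbounded or heavy-tailed, and it may depend on $n$. To our knowledge, an equivalence of this kind has not been established before, even for Gaussian mixtures.

Removing a nuisance parameter by randomization is an idea of Durbin [8], and [11] uses its Gaussian form. For a location parameter it amounts to drawing $\hat\mu$ from the posterior distribution of Pitman [15]. This is exact under the null hypothesis, but one distant observation can ruin it. Robust substitutes for a posterior have been proposed, for instance in [2, 3]. What we need is a substitute that stays close in total variation to the uncontaminated posterior, without any regularity of $\phi$.

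Section 2 describes our recentering. Section 3 states the two halves of (1.1), the Gaussian rate and the consequences for testing. Section 4 shows that the conclusion fails for general even densities. The proofs are in Section 5, with two lemmas deferred to the Appendix. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $|A|$ is the Lebesgue measure of $A$.

## 2. The recentering procedure

### 2.1. Exact recentering

For $x\in\mathbb R^n$, let $\mathbf d(x)=x-x_1$ be the vector of differences. It records the spacings together with the order of the observations, which is uninformative for an i.i.d. sample. A recentering is given by a Markov kernel $\pi(dt\mid x)$ that is translated by $v$ when $v$ is added to every $x_i$. The conditional law of $X-\hat\mu$ given $X$ then depends only on $\mathbf d(X)$.

In particular, $\mathbf d$ is exactly sufficient for the laws of $X-\hat\mu$. Conversely, if $\mathbf d$ is sufficient for some model within distance $\delta$ of ours, resampling given $\mathbf d$ is a recentering with error at most $2\delta$. Thus $\Delta_n$ is, up to a numerical factor, the insufficiency of $\mathbf d$ in the sense of Le Cam [13].

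Any measurable $W\ge0$ on $\mathbb R^n$ defines a recentering
$$
\pi_W(dt\mid x)=\frac{W(x-t)\,dt}{\int W(x-v)\,dv}.
$$
If the denominator is $0$ or $+\infty$, we take the Dirac mass at the average of the $x_i$.

**Lemma 2.1.** *Let $X$ have density $p$ on $\mathbb R^n$ and let $T\sim\pi_p(\cdot\mid X)$. Given $\mathbf d(X)$, the vectors $X$ and $X-T$ are independent and have the same law. For any recentering $\hat\mu$ with kernel $\pi$,*
$$
\|\mathcal L(X-\hat\mu)-\mathcal L(X)\|=\mathbb E\|\pi(\cdot\mid X)-\pi_p(\cdot\mid X)\|.
$$

Indeed, given $\mathbf d(X)=d$, the density of $X_1$ is proportional to $v\mapsto p(d+v)$, and so is the density of $X_1-T$ given $X$. The displayed identity follows because $X-\hat\mu$ and $X-T$ have the same differences.

### 2.2. A recentering that resists contamination

Assume that $\phi$ is unimodal, meaning that the sets $\{\phi>z\}$ are intervals, and let $\Phi$ be its distribution function. Since these intervals are nested, for $t\ge0$,
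$$
Q(t):=\sup_x\{\Phi(x+t)-\Phi(x)\}=\int_0^\infty \big(t\wedge|\{\phi>z\}|\big)\,dz=\|\phi-\phi(\cdot-t)\|. \tag{2.1}
$$
In particular, $Q$ is continuous and concave. Fix $\eta\in[n^{-1/2},1/100]$, and set $L=\log(1/\eta)$ and $q=8\sqrt{L/n}\le1/4$. Define $a,H,\lambda>0$ by
$$
Q(a)=2q,\qquad H=\sup\{z;\ |\{\phi>z\}|\ge a\},\qquad \lambda=H\wedge\frac{\eta}{na}.
$$

We first modify $\phi$ slightly. The function $\max\{\phi,\sup_{|v|\le a}(\phi\wedge\lambda)(\cdot+v)\}$ is obtained by widening every level set below $\lambda$ by $a$ on both sides, so its integral is $1+2a\lambda$. Divide this function, $H$ and $\lambda$ by $1+2a\lambda$. The new density is unimodal and within distance $2\eta/n$ of the old one. The error of any recentering therefore changes by at most $4\eta$.

In the rest of this subsection and in Section 5.2, the symbols $\phi,\Phi,Q,H,\lambda$ denote the modified objects. They satisfy
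$$
q<Q(a)\le2q,\qquad |\{\phi>H\}|\le a\le|\{\phi\ge H\}|,\qquad aH\le 2q, \tag{2.2}
$$
$$
na\lambda\le\eta,\qquad\text{and}\qquad na\lambda\ge\eta/2\ \text{ unless }\lambda=H, \tag{2.3}
$$
$$
\phi(x)>\lambda\text{ and }|t|\le a\quad\Longrightarrow\quad\phi(x+t)\ge\lambda. \tag{2.4}
$$

Let $Y=\log(H/\lambda)$. For $0<y\le Y$, set
$$
I_y=\{\phi>He^{-y}\},\qquad b_y=na^2H\eta^{-2}e^{-y/2}.
$$
When $Y>0$, (2.3) gives $b_Y\ge a$, hence
$$
a/b_y\le e^{-(Y-y)/2}. \tag{2.5}
$$
Let $k_y$ be the trapezoid equal to $1$ within distance $a$ of $I_y$, equal to $0$ beyond distance $a+b_y$, and affine in between. Put
$$
K=\int_0^Yk_y\,dy,\qquad \beta=\int K'\phi,\qquad \mathcal A=\{x\in\mathbb R^n;\ \|F_x-\Phi\|_\infty\le q/2\},
$$
where $F_x$ is the empirical distribution function of $x$. Our recentering $\hat\mu_\eta$ is drawn from $\pi_W(\cdot\mid X)$, with
$$
W(x)=\mathbf 1_{\mathcal A}(x)\prod_{i=1}^n\big(\phi(x_i)\vee\lambda\big)\,e^{\beta x_i-K(x_i)}. \tag{2.6}
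$$

The floor $\lambda$ protects against distant observations. It is not enough by itself, because a shifted observation still biases the log-likelihood at every level $y\le Y$, and $Y$ can be of order $\log n$. The trapezoid $k_y$ is designed to cancel the bias of level $y$. Its slopes lie where $\phi$ is small, so they barely affect the other observations.

## 3. Unimodal densities

Recall that $u=\sqrt n\,\varepsilon$. The condition $u\ge n^{-1/2}$ below means that $n\varepsilon\ge1$.

### 3.1. Lower bound

**Theorem 3.1.** *If $n^{-1/2}\le u\le c$, there exists an even unimodal density $\phi$, depending on $u$, such that*
$$
\Delta_n(\phi,\varepsilon)\ge c\,u\log(1/u).
$$
*This remains true if $\mathcal F[\varepsilon]$ is reduced to the two densities $\phi$ and $(1-\varepsilon)\phi+\varepsilon\phi(\cdot-1)$.*

### 3.2. Upper bound for the recentering $\hat\mu_\eta$

**Theorem 3.2.** *For every unimodal density $\phi$, every $\eta\in[n^{-1/2},1/100]$ and every $\varepsilon\in\,]0,1[$,*
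$$
\sup_{f\in\mathcal F[\varepsilon]}\|\mathcal L_f(X-\hat\mu_\eta)-f^{\otimes n}\|\le C\big(\eta+u\log(1/\eta)\big).
$$
*Consequently, $\Delta_n(\phi,\varepsilon)\le Cu\log(1/u)$ whenever $n^{-1/2}\le u\le1/2$.*

**Comments.** The second bound follows by taking $\eta=u$, and is trivial for $u>1/100$. The choice $\eta=n^{-1/2}$ requires no knowledge of $\varepsilon$. It gives the error $Cn^{1/2-\delta}\log n$ for all $\varepsilon=n^{-\delta}$, $1/2<\delta\le1$, which is the optimal order for each such $\delta$.

### 3.3. The Gaussian case

For the standard Gaussian density $\phi_G$, a randomized one-step version of Huber's estimator [9] is enough. Let $M$ be the sample median, let $\chi$ be the projection onto $[-k,k]$ with $k=1+2\sqrt{\log(1/u)}$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $X$. Set
$$
\hat\mu=M+\frac1n\sum_{i=1}^n\chi(X_i-M)+\frac{\zeta}{\sqrt n}. \tag{3.1}
$$

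**Proposition 3.1.** *If $n^{-1/2}\le u\le c$, then*
$$
c\,u\sqrt{\log(1/u)}\le\Delta_n(\phi_G,\varepsilon)\le C\,u\sqrt{\log(1/u)},
$$
*and (3.1) achieves the upper bound.*

### 3.4. Consequences for detection

Tests are allowed to be randomized, with values in $[0,1]$.

**Corollary 3.1.** *Let $\phi$ be unimodal, $\alpha\in\,]0,1[$ and $n^{-1/2}\le u\le1/100$. For every level-$\alpha$ test $\Psi$ of the simple hypothesis $\phi$, there exists a test $\Psi^*$, which is a function of the spacings and has level $\alpha$ on $\mathcal F_0$, such that*
$$
\mathbb E_{f(\cdot-\mu)}[\Psi^*]\ge\mathbb E_f[\Psi]-\frac C\alpha\,u\log(1/u)\qquad\text{for all }f\in\mathcal F[\varepsilon],\ \mu\in\mathbb R.
$$

To see this, let $\delta_n$ be the bound of Theorem 3.2 for $\eta=u$. Take $\frac{\alpha}{\alpha+\delta_n}\mathbb E[\Psi(X-\hat\mu_u)\mid X]$ and average it over the permutations of the sample. The level is at most $\alpha$, and the loss of power is at most $\delta_n+\delta_n/\alpha$.

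Since $\Delta_n$ is nondecreasing in $\varepsilon$, Theorem 3.2 and Proposition 3.1 also give the exact threshold.

**Corollary 3.2.** *If $\sqrt n\,\varepsilon_n\to0$, then $\Delta_n(\phi,\varepsilon_n)\to0$ uniformly over unimodal densities. Otherwise, $\Delta_n(\phi_G,\varepsilon_n)$ does not tend to $0$.*

**Comments.** Applied to the tests of [7], Corollary 3.1 gives back the two sparse boundaries of [12], although with a different test. More generally, for location mixtures of any unimodal density, every sparse detection boundary for a known mean is also the boundary for an unknown mean, and adaptive tests remain adaptive. This covers the location models of [1, 4] with a unimodal base density. Applied to the Neyman–Pearson test, the corollary shows that even the limiting power on the boundary [6, 10] is unchanged. Our lower bounds concern $\Delta_n$; a particular test may lose less power.

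## 4. Even densities

The standing assumption of [12] is that $\phi$ is even. This does not suffice. Let $p_k$, $k\ge2$, be proportional to $1/(k\log^2k)$ with sum $1$, and let $C_k=\{x;\ k\le|x|<k+1\}$. Define
$$
\phi_*(x)=\sum_{k\ge2}p_k\,\mathbf 1\{x\in C_k,\ \lfloor2^k|x|\rfloor\text{ is even}\}.
$$
This is an even bounded density, which does not depend on $n$.

**Theorem 4.1.** *Let $\phi=\phi_*$, $n\ge2$, $\tau_n=2^{-n^3}/3$, $\varepsilon\in\,]0,1[$ and $f=(1-\varepsilon)\phi+\varepsilon\phi(\cdot-\tau_n)$.*

1. *There is a level-$0$ test of the simple hypothesis $\phi$ whose power at $f$ is at least $1-\exp(-cn\varepsilon/\log n)$.*
2. *Every level-$\alpha$ test $\Psi$ of $\mathcal F_0$ satisfies $\inf_\mu\mathbb E_{f(\cdot-\mu)}[\Psi]\le\alpha+C/n$.*

For $\varepsilon=n^{-\delta}$ and any $\delta\in\,]0,1[$, ignorance of the mean thus turns consistent detection into impossibility. The idea of hiding a location behind finely spaced holes comes from Compton and Valiant [5, Theorem 1.7]. They use random holes, depending on $n$, to show that two-point bounds for location estimation are not attainable under symmetry alone.

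## 5. Proofs

### 5.1. A preliminary result

For $\theta\in\mathbb R^n$, let $P_\theta$ be the law of $X=(Z_i+\theta_i)_{i\le n}$, where the $Z_i$ are i.i.d. with density $\phi$.

**Theorem 5.1.** *Let $\phi$ be unimodal and $\eta\in[n^{-1/2},1/100]$. If $\theta$ has $s$ non-zero coordinates, then*
$$
\|\mathcal L_\theta(X-\hat\mu_\eta)-P_\theta\|\le C\Big(\eta+\frac{s}{\sqrt n}\log\frac1\eta\Big).
$$

Theorem 3.2 follows by convexity of the total variation distance: draw the $\theta_i$ independently from $(1-\varepsilon)\delta_0+\varepsilon G$, so that $\mathbb E[s]\le n\varepsilon$. Since $\theta$ is fixed in Theorem 5.1, the result also transfers risks that involve the identity of the shifted observations, such as the false discovery rate of an arbitrary procedure.

### 5.2. Proof of Theorem 5.1

At a cost of $4\eta$, we work with the modified density of Section 2.2. We may assume that $sL\le\sqrt n$. Then $m=n-s\ge n/2$, $s/n\le q/4$ and $sq\le8$. Write
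$$
S=\{i;\ \theta_i\ne0\},\qquad\rho=\eta+sL/\sqrt n,\qquad\bar\phi=\phi\wedge H,\qquad\underline\phi=\phi\wedge\lambda,
$$
and note that $sq\le8\rho$.

**Step 1: reduction to an oracle.** Let $\pi_0(dt\mid X)$ be proportional to $\prod_{i\notin S}\phi(X_i-t)\,dt$, and let $T\sim\pi_0(\cdot\mid X)$. The pair $(X_{S^c},T)$ is independent of $X_S$. By Lemma 2.1, $(X_{S^c}-T,X_S)$ has law $P_\theta$. Hence (2.1) and Lemma A.1 give
$$
\|\mathcal L(X-T)-P_\theta\|\le s\,\mathbb E[Q(|T|)]\le Cs/\sqrt n .
$$
It remains to prove that
$$
\mathbb E\|\pi_W(\cdot\mid X)-\pi_0(\cdot\mid X)\|\le C\rho. \tag{5.1}
$$
By (2.2), $\int(\phi-\bar\phi)\le2q\le1/2$. At a cost of $2sq$ in (5.1), we assume from now on that each $X_i$, $i\in S$, has density
$$
f_i=\bar\phi(\cdot-\theta_i)\Big/\int\bar\phi\ \le\ 2H .
$$

Both $X_{S^c}$ and $X_{S^c}-T$ are samples from $\phi$, and the other $s$ points change the empirical distribution function by at most $q/4$. Inequality (A.1) therefore gives
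$$
\mathbb P(X\notin\mathcal A)+\mathbb P(X-T\notin\mathcal A)\le4e^{-nq^2/16}=4\eta^4. \tag{5.2}
$$
Moreover, if $x$ and $x-t$ both belong to $\mathcal A$, then $Q(|t|)\le q$, so that $|t|\le a$.

**Step 2: the width of the oracle posterior.** Let $\kappa$ be the smallest number $\kappa\ge L$ such that
$$
\Big(\sqrt{\bar\phi(x)}-\sqrt{\bar\phi(x')}\Big)^2\le\kappa\,\frac{|x-x'|+a}{na^2}\qquad\text{for all }x,x'. \tag{5.3}
$$
It is finite because $\bar\phi$ is bounded. We claim that, for $0<t\le a$,
$$
\mathbb P(t\le|T|\le a)\le8\exp\big(-\kappa t^2/(64a^2)\big).
$$
If $\kappa=L$, this follows from Lemma A.1, since $Q(t)\ge qt/a$ by concavity. If $\kappa>L$, it follows by optimizing Lemma A.2 over $(x,x')$. Thus a rough density has a narrow posterior. Setting $w(t)=1+\kappa t^2/a^2$ and $c_0=1/128$, we obtain
$$
\mathbb E\big[w(T)e^{c_0w(T)}\mathbf 1_{|T|\le a}\big]\le C. \tag{5.4}
$$

**Step 3: the unshifted observations.** Wherever $\phi>0$, we have $\phi\vee\lambda=\lambda\phi/\underline\phi$. The effects of the floor and of the trapezoids are therefore controlled by
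$$
\xi=\sum_{i\notin S}\sup_{|t|\le a}\left|\frac{\underline\phi(X_i-t)}{\underline\phi(X_i)}-1\right|,\qquad
\xi'=\int_{-a}^a\Big|\sum_{i\notin S}\big(K'(X_i-v)-\beta\big)\Big|\,dv.
$$
By (2.4), the $i$th term of $\xi$ vanishes if $\phi(X_i)>\lambda$. Otherwise $\phi(X_i)=\underline\phi(X_i)$. As $\underline\phi$ has total variation at most $2\lambda$,
$$
\mathbb E[\xi]\le n\int\sup_{|t|\le a}|\underline\phi(x-t)-\underline\phi(x)|\,dx\le4na\lambda\le4\eta. \tag{5.5}
$$

The derivative $k_y'$ equals $1/b_y$ and $-1/b_y$ on two intervals of length $b_y$, and $\phi\le He^{-y}$ almost everywhere within distance $a$ of these intervals. For $Z\sim\phi$ and $|v|\le a$, it follows that
$$
|\mathbb E k_y'(Z)|\le He^{-y},\qquad
\mathbb E[k_y'(Z-v)^2]\le\frac{2He^{-y}}{b_y},\qquad
|\mathbb E k_y'(Z-v)-\mathbb E k_y'(Z)|\le\frac{2aHe^{-y}}{b_y}.
$$
Integrating in $y$, with Minkowski's inequality for the second bound, we get
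$$
|\beta|\le H,\qquad \mathbb E[K'(Z-v)^2]^{1/2}\le\frac{4\sqrt2\,\eta}{a\sqrt n},\qquad|\mathbb E K'(Z-v)-\beta|\le\frac{4\eta^2}{na}.
$$
Hence
$$
\mathbb E[\xi']\le8\sqrt2\,\eta+8\eta^2\le12\eta. \tag{5.6}
$$

**Step 4: the shifted observations, outer levels.** Put $\ell_y=\mathbf 1_{I_y}-k_y$. Then
$$
\log(\phi\vee\lambda)-K=\log\lambda+\log_+(\phi/H)+\int_0^Y\ell_y\,dy. \tag{5.7}
$$
Let $\nu_y$ be the sum of $|k_y'(z)|\,dz$ and the Dirac masses at the endpoints of $I_y$. It has mass $4$, and
$$
|\ell_y(x-t)-\ell_y(x)|\le\nu_y([x-|t|,x+|t|]). \tag{5.8}
$$
Let $N=5\log(\kappa/\eta)$. We split $]0,Y]$ into the middle levels $\mathcal M=[N,Y-N]$, possibly empty, and the outer levels $\mathcal O$, with $|\mathcal O|\le2N$. Define
$$
R=\sum_{i\in S}\int_{\mathcal O}\int\frac{\nu_y(dz)}{w(z-X_i)}\,dy.
$$
By (5.8), for all $t$,
$$
\sum_{i\in S}\int_{\mathcal O}|\ell_y(X_i-t)-\ell_y(X_i)|\,dy\le R\,w(t). \tag{5.9}
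$$
We have $f_i\le2H$ and $\int dz/w(z)=\pi a/\sqrt\kappa$. Since $\kappa\ge L$,
$$
\mathbb E[R]\le CsaH\,\frac{N}{\sqrt\kappa}\le Csq\,\frac{L+\log\kappa}{\sqrt\kappa}\le Csq\sqrt L\le C\rho. \tag{5.10}
$$

**Step 5: the shifted observations, middle levels.** For $|t|\le a$ and $i\in S$, let
$$
U_i=\int_{\mathcal M}\big(\ell_y(X_i-t)-\ell_y(X_i)\big)\,dy,\qquad D(t)=\sum_{i\in S}U_i.
$$
We show that
$$
|\mathbb E U_i|\le Cq,\qquad|U_i|\le C,\qquad\mathbb E[U_i^2]\le Cq\eta^2. \tag{5.11}
$$
There is nothing to prove if $\mathcal M$ is empty, so we may assume that $\lambda<H$.

For the mean, write
$$
\mathbb E[\ell_y(X_i-t)-\ell_y(X_i)]=-\int_0^t\!\int f_i(z+v)\,d\ell_y(z)\,dv .
$$
On each side of $I_y$, the measure $d\ell_y$ is the difference of two probability measures carried by one interval of length $a+b_y\le2b_y$. By (5.3), the oscillation of $f_i$ on any interval of this length is at most
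$$
4\sqrt H\,\Big(\frac{3\kappa b_y}{na^2}\Big)^{1/2}=4\sqrt3\,H\sqrt\kappa\,\eta^{-1}e^{-y/4}.
$$
Integrating over $y\ge N$ gives $|\mathbb E U_i|\le CaH\sqrt\kappa\,\eta^{-1}e^{-N/4}\le Cq$.

Next, (5.8) gives $|U_i|\le A(X_i)$, where $A(x)=\int_{\mathcal M}\nu_y([x-a,x+a])\,dy$. As $f_i\le2H$, the last two bounds of (5.11) will follow from
$$
\|A\|_\infty\le C,\qquad\int A^2\le Ca\eta^2. \tag{5.12}
$$
We check (5.12) separately for the contributions of the slopes and of the endpoints.

The function $g_y(x)=\int_{x-a}^{x+a}|k_y'|$ has integral $4a$. By (2.5), it is bounded by $2e^{-(Y-y)/2}$, so $\|g_y\|_2\le\sqrt{8a}\,e^{-(Y-y)/4}$. Thus $\int_{\mathcal M}g_y\,dy$ is bounded by $4$, and its squared $L^2$ norm is at most $Cae^{-N/2}\le Ca\eta^2$.

Let $z_y$ be the right endpoint of $I_y$. The right endpoints contribute $|\mathcal Y(x)|$ to $A(x)$, where $\mathcal Y(x)=\{y\in\mathcal M;\ |z_y-x|\le a\}$. Take $y<y'$ in $\mathcal Y(x)$. Apply (5.3) to points of $I_y$ tending to $z_y$ and points outside $I_{y'}$ tending to $z_{y'}$. This gives $\sqrt H(e^{-y/2}-e^{-y'/2})\le\sqrt{3\kappa/(na)}$. By (2.3),
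$$
\frac{y'-y}2\le e^{(y'-y)/2}-1\le\sqrt{6\kappa/\eta}\;e^{-(Y-y')/2}.
$$
Since $\sqrt{\kappa/\eta}\,e^{-N/2}\le\eta^2$, we deduce that $|\mathcal Y(x)|\le C\eta^2$. We also deduce that
$$
|\mathcal Y(x)|^2=2\int_{\mathcal Y(x)}|\mathcal Y(x)\cap[0,y']|\,dy'\le C\sqrt{\kappa/\eta}\int_{\mathcal M}\mathbf 1_{|z_{y'}-x|\le a}\,e^{-(Y-y')/2}\,dy'.
$$
Integration in $x$ yields $\int|\mathcal Y(x)|^2dx\le Ca\eta^2$. The left endpoints are treated identically. This proves (5.12), and hence (5.11).

The $U_i$ are independent and $sq\le8$. So (5.11) implies $\mathbb E[D(t)^2]\le C(sq+\eta)^2$ and $\mathbb E[e^{\pm2D(t)}]\le(1+Cq)^s\le C$. From $|e^D-1|\le|D|e^{|D|}$ and the Cauchy–Schwarz inequality,
$$
\sup_{|t|\le a}\mathbb E|e^{D(t)}-1|\le C\rho. \tag{5.13}
$$

**Step 6: conclusion.** Let $\Omega$ be the event on which $X\in\mathcal A$, $\xi\le1/2$, $\xi'\le1$, $R\le c_0$, and no $X_i$ with $i\in S$ lies within distance $a$ of $\{\phi>H\}$. The last condition fails with probability at most $6saH\le12sq$. Together with (5.2), (5.5), (5.6) and (5.10), this gives $\mathbb P(\Omega^c)\le C\rho$.

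On $\Omega$, we have $W(X-t)=0$ for $|t|>a$. For $|t|\le a$, the term $\log_+(\phi/H)$ of (5.7) vanishes at $X_i-t$ for all $i\in S$, and $\phi(X_i-t)>0$ for all $i\notin S$. Therefore $W(X-t)\,dt$ is proportional to $\Gamma(t)\,\pi_0(dt\mid X)$, where
$$
\Gamma(t)=\mathbf 1_{\mathcal A}(X-t)\,e^{E_1(t)+E_2(t)+D(t)},\qquad|E_1(t)|\le2\xi+\xi'+2sq,\qquad|E_2(t)|\le Rw(t).
$$
Here $E_1$ collects the terms of Step 3 and the term $-s\beta t$, while $E_2$ is the contribution of the outer levels, bounded in (5.9). On $\Omega$, $|E_1|\le C$ and $R\le c_0$, so
$$
|\Gamma(t)-1|\le\mathbf 1_{X-t\notin\mathcal A}+C(\xi+\xi'+sq)+C\big(R+|e^{D(t)}-1|\big)\,w(t)e^{c_0w(t)}\mathbf 1_{|t|\le a}.
$$
Normalization gives $\|\pi_W-\pi_0\|\le\int|\Gamma-1|\,d\pi_0$. This is trivially true if $\int\Gamma\,d\pi_0$ is $0$ or $+\infty$.

We now take expectations, which amounts to evaluating the last display at $t=T$. The variable $R$ and the process $D(\cdot)$ depend only on $X_S$, so they are independent of $T$. Inequalities (5.2), (5.4), (5.5), (5.6), (5.10) and (5.13) then give (5.1). $\square$

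### 5.3. Proof of Theorem 3.1

We use the following lemma, which also serves in the Gaussian case.

**Lemma 5.1.** *Let $\phi$ be a positive unimodal density of class $C^2$, with Fisher information at most $I$ and $Q(1)\ge1/I$. Let $r=\phi(\cdot-\tau)/\phi$ and $B(x)=\sup_{|v|\le1}(1+r+|r'|+|r''|)(x+v)$. Assume that*
$$
\int B^2\phi\le u^{-1/2},\qquad\gamma:=\int r'\phi\ge1 .
$$
*There is a constant $c_I>0$, depending only on $I$, such that if $n^{-1/2}\le u\le c_I$, every recentering has error at least $c_Iu\gamma$ under $\phi$ or under $f=(1-\varepsilon)\phi+\varepsilon\phi(\cdot-\tau)$.*

*Proof.* Expectations are taken under $\phi^{\otimes n}$. Let $\Lambda=f^{\otimes n}/\phi^{\otimes n}$ and $\bar\Lambda=\mathbb E[\Lambda(X)\mid\mathbf d(X)]$. Let $\pi_0$ and $\pi_1$ be the exact kernels of Lemma 2.1 for $\phi^{\otimes n}$ and $f^{\otimes n}$, and let $T\sim\pi_0(\cdot\mid X)$.

Suppose that a kernel $\pi$ has error at most $\delta$ under both laws. Distances between equivariant kernels are functions of $\mathbf d(X)$, so
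$$
2\delta\ge\mathbb E\|\pi-\pi_0\|+\mathbb E\big[\bar\Lambda\|\pi-\pi_1\|\big]\ge\mathbb E\big[(1\wedge\bar\Lambda)\|\pi_0-\pi_1\|\big].
$$
Moreover, $2\bar\Lambda\|\pi_0-\pi_1\|=\mathbb E[|\Lambda(X)-\bar\Lambda|\mid\mathbf d(X)]$. By Lemma 2.1 and the triangle inequality,
$$
8\delta\ge\mathbb E\left[\frac{|\Lambda(X)-\Lambda(X-T)|}{1\vee\bar\Lambda}\right]. \tag{5.14}
$$

Put $\psi=\log(1-\varepsilon+\varepsilon r)$. Each of the following events has probability tending to one as $u\to0$, at a rate depending only on $I$.

- $\Lambda(X)\wedge\Lambda(X-T)\ge1/2$ and $\bar\Lambda\le2$. Indeed, $\operatorname{Var}\Lambda\le\exp(u^2\int r^2\phi)-1\le\exp(u^{3/2})-1$.
- $|T|\le u^{3/4}$. This follows from Lemma A.1, since $Q(u^{3/4})\ge u^{3/4}/I$ and $n\ge u^{-2}$.
- $\sum_i\psi'(X_i-v)\ge n\varepsilon\gamma/2$ for all $|v|\le u^{3/4}$. Indeed, for such $v$, $|\psi'(x-v)/\varepsilon-r'(x)|\le(2\varepsilon+|v|)B(x)^2\le3u^{3/4}B(x)^2$. Hence
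$$
\mathbb E\sup_{|v|\le u^{3/4}}\Big|\frac1{n\varepsilon}\sum_i\psi'(X_i-v)-\gamma\Big|\le3u^{1/4}+n^{-1/2}u^{-1/4}\le4u^{1/4}.
$$

On their intersection, the ratio in (5.14) is at least $n\varepsilon\gamma|T|/8$.

Finally, let $t=1/(2\sqrt{nI})$. Since $\int(\sqrt\phi-\sqrt{\phi(\cdot-2t)})^2\le t^2I$, the laws of $X$ and $X+2t$ are within distance $1/2$. By equivariance, $\mathbb P(|T-2t|<t)\ge\mathbb P(|T|<t)-1/2$. These two events are disjoint, so $\mathbb P(|T|\ge t)\ge1/4$. For $u$ small enough, (5.14) thus gives $\delta\ge cn\varepsilon\gamma t$, as required. $\square$

To prove Theorem 3.1, let $g_0$ be the density proportional to $(1-x^2)_+^3$, let $g_1$ be the Cauchy density, and take
$$
\phi=(1-p)g_0+pg_1,\qquad p=u^{1/20},\qquad\tau=1.
$$
This density is even, positive, unimodal and $C^2$. By convexity of the Fisher information, the conditions involving $I$ hold with a universal $I$. For $j\le2$,
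$$
|\phi^{(j)}(x)|+|\phi^{(j)}(x-1)|\le Cg_1(x)\le C\phi(x)/p .
$$
Hence $B\le Cp^{-3}$, and $B^2\le u^{-1/2}$ for small $u$.

We have $\gamma=\int\phi(x-1)(-\phi'/\phi)(x)\,dx$. The integrand is nonnegative for $x\ge0$, and it is at least $-\phi'(x)$ for $x\le0$. Keeping only $[1/2,1]$ on the positive side, we get
$$
\gamma\ge\phi(1/2)\log\frac{\phi(1/2)}{\phi(1)}-\phi(0)\ge c\log(1/u)
$$
for small $u$, because $\phi(1)=pg_1(1)$. Lemma 5.1 concludes the proof. $\square$

### 5.4. Proof of Proposition 3.1

For the lower bound, apply Lemma 5.1 with $\tau=\frac12\sqrt{\log(1/u)}$. Here $r(x)=e^{\tau x-\tau^2/2}$ and $\gamma=\tau$. For small $u$, $\int B^2\phi_G\le C\tau^4e^{2\tau+\tau^2}\le u^{-1/2}$.

For the upper bound, as in Section 5.1, it suffices to bound the error under $P_\theta$ by $C(u+ks/\sqrt n)$. We may assume that $s\le\sqrt n$. The exact kernel is $\mathcal N(\bar Z,1/n)$, where $\bar Z$ is the average of the $Z_i$. Write (3.1) as $\tilde\mu+\zeta/\sqrt n$. By Lemma 2.1, the error is at most $\mathbb E[1\wedge\sqrt n|\tilde\mu-\bar Z|]$.

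Since $|\Phi(M)-1/2|\le\|F_Z-\Phi\|_\infty+(s+1)/n$, inequality (A.1) gives $\mathbb E[M^2\wedge1]\le C/n$. Let $g(x)=x-\chi(x)$. On the event $|M|\le1$,
$$
|\tilde\mu-\bar Z|\le\frac{2ks}n+\Big|\frac1n\sum_ig(Z_i)\Big|+\frac{|M|}n\sum_i\mathbf 1_{|Z_i|>k-1}.
$$
We have $\mathbb E g(Z_1)=0$, $\mathbb E[g(Z_1)^2]\le Cu^2$ and $\mathbb P(|Z_1|>k-1)\le u^2$. By the Cauchy–Schwarz inequality, the last two terms contribute at most $Cu/\sqrt n$ in expectation. Finally, $\mathbb P(|M|>1)\le C/n\le Cu$. $\square$

### 5.5. Proof of Theorem 4.1

Let $J=n^3$.

For the first assertion, reject when $\phi(X_i)=0$ for some $i$. This test has level $0$. On each half of $C_k$, the support and the holes alternate with period $2^{1-k}$. If $k>J$, then $\tau_n$ is congruent to plus or minus one third of this period. Up to a boundary effect of at most $2\tau_n$, a proportion $2/3$ of the mass of $C_k$ is therefore moved into the holes. Under $f$, each observation causes rejection with probability at least $\frac\varepsilon2\sum_{k>J}p_k\ge c\varepsilon/\log n$.

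For the second assertion, let $\tilde\phi$ be the density equal to $p_k/2$ on $C_k$ for $k>J$, and to $\phi$ elsewhere. Let $E$ be the set of $x\in\mathbb R^n$ such that:

- no $x_i$ belongs to a cell $C_k$ with $J-n<k\le J$;
- no cell $C_k$ with $k>J$ contains two of the $x_i$;
- no $x_i$ lies within distance $2^{1-J}$ of the grid $2^{n-J}\mathbb Z$.

Outside the cells excluded by the first condition, $\tilde\phi$ is constant between consecutive grid points. Hence
$$
\tilde\phi^{\otimes n}(E^c)\le n^2p_{J-n}+n^2p_J+n2^{2-n}\le C/n.
$$

Fix $x\in E$ and $\theta\in\{0,\tau_n\}^n$. As $\mu$ ranges over $[0,2^{-J}]$, the point $x_i-\theta_i-\mu$ stays in the same open grid interval as $x_i$. If $x_i\in C_k$ with $k>J$, then
$$
\phi(x_i-\theta_i-\mu)=\tilde\phi(x_i)\big(1+\sigma_i(\mu)\big),
$$
where $\sigma_i$ is a square wave with values $\pm1$ and $\sigma_i(\mu+2^{-k})=-\sigma_i(\mu)$. For the other $i$, $\phi(x_i-\theta_i-\mu)=\tilde\phi(x_i)$.

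The indices $k$ of these waves are distinct. Any non-empty product of the $\sigma_i$ therefore changes sign under translation by $2^{-k}$, where $k$ is its smallest index, and so has integral zero on $[0,2^{-J}]$. Thus
$$
2^J\int_0^{2^{-J}}\prod_i\phi(x_i-\theta_i-\mu)\,d\mu=\prod_i\tilde\phi(x_i).
$$
It follows that the averages over $\mu\in[0,2^{-J}]$ of $\phi(\cdot-\mu)^{\otimes n}$ and of $f(\cdot-\mu)^{\otimes n}$ both coincide with $\tilde\phi^{\otimes n}$ on $E$. They are within distance $C/n$, so the average power of $\Psi$ is at most $\alpha+C/n$. $\square$

## Appendix: Lemmas on the oracle posterior

Let $Z=(Z_1,\dots,Z_m)$ be a sample from a unimodal density $\phi$, let $T\sim\pi_{\phi^{\otimes m}}(\cdot\mid Z)$, and put $Z'=Z-T$. By Lemma 2.1, the pair $(Z,Z')$ is exchangeable. In particular, $Z'$ is a sample from $\phi$, and the law of $T$ is symmetric. We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [14]:
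$$
\mathbb P(\|F_Z-\Phi\|_\infty\ge z)\le2e^{-2mz^2},\qquad z>0. \tag{A.1}
$$

**Lemma A.1.** *For all $z>0$, $\mathbb P(Q(|T|)\ge z)\le4e^{-mz^2/2}$.*

*Proof.* Since $F_{Z'}=F_Z(\cdot+T)$, we have $Q(|T|)\le\|F_Z-\Phi\|_\infty+\|F_{Z'}-\Phi\|_\infty$. Apply (A.1) to both samples. $\square$

**Lemma A.2.** *Let $a,H>0$ satisfy $|\{\phi\ge H\}|\ge a$, and let $\bar\phi=\phi\wedge H$. For all $x,x'\in\mathbb R$ and $0<t\le a$,*
$$
\mathbb P(t\le|T|\le a)\le8\exp\left(-\frac{mt^2\big(\sqrt{\bar\phi(x)}-\sqrt{\bar\phi(x')}\big)^2}{32(|x-x'|+a)}\right).
$$

*Proof.* Up to exchanging the points and reflecting $\phi$, we may assume that $h_1=\bar\phi(x)>h_2=\bar\phi(x')$ and $x<x'$. By the symmetry of $T$, it suffices to bound $\mathbb P(t\le T\le a)$ by half of the right-hand side.

Set $h=h_1-h_2$, and let $x_1\in[x,x']$ be the right endpoint of the interval $\{\phi\ge h_1\}$. Then $\phi\ge h_1$ on $]x_1-a,x_1[$, $\phi\le h_1$ on $]x_1,x']$, and $\phi\le h_2$ on $[x',+\infty[$. Let $P=\Phi(x')-\Phi(x_1)\le h_1(x'-x)$. Denote by $\mathsf N$ and $\mathsf N'$ the counting measures of $Z$ and $Z'$. For $T>0$,
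$$
\mathsf N'(]x_1-T,x'])=\mathsf N(]x_1,x'+T]).
$$
If $T\in[t,a]$, this equality forces at least one of the following four events:
$$
\mathsf N(]x_1,x'])\ge mP+mht/4,\qquad\mathsf N'(]x_1,x'])\le mP-mht/4,
$$
$$
\sup_{t\le v\le a}\frac{\mathsf N(]x',x'+v])}{mv}\ge h_2+\frac h4,\qquad\inf_{t\le v\le a}\frac{\mathsf N'(]x_1-v,x_1])}{mv}\le h_1-\frac h4 .
$$
Indeed, if none of them occurs, its left-hand side exceeds its right-hand side by more than $mh(T-t)/2\ge0$.

For a binomial variable with mean $\nu$, the Chernoff bounds for upper and lower deviations of size $z$ are at most $\exp\{-z^2/(2\nu+2z/3)\}$ and $\exp\{-z^2/(2\nu)\}$. They apply directly to the first two events.

For the last two, let $\mathsf U(p)$ be the number of points in $[0,p]$ of a uniform sample of size $m$ on $[0,1]$. As processes in $v\le a$, the two counts are stochastically bounded above by $\mathsf U(h_2v)$ and below by $\mathsf U(h_1v)$, respectively; note that $h_1a\le1$. By binomial thinning, $\mathsf U(p)/p$ is a martingale as $p$ decreases. Doob's inequality, applied to its exponentials, bounds the probabilities of these two events by the Chernoff bounds at $v=t$.

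Taking $z=mht/4$, each of the four probabilities is at most $\exp\{-mh^2t^2/(32h_1(x'-x+t))\}$. We conclude with $h^2/h_1\ge(\sqrt{h_1}-\sqrt{h_2})^2$ and $t\le a$. $\square$
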